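# The Minimax Bias of Entropy Rate Estimation for Markov Chains with Large State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Jiao, Lee, Weissman, Wu and Yu [1] proved that the empirical entropy rate of a stationary Markov chain on $S$ states has vanishing bias, however slowly the chain mixes, once the path length satisfies $n\gg S^2$. They also proved that this estimator needs order $S^2$ samples. We determine how far the exponent 2 can be lowered by arbitrary estimators.

- For reversible chains with any fixed absolute spectral gap, uniformly vanishing bias is possible if and only if $n\gg S^{3/4}$. The minimax bias is $\Theta(S^{3/2}/n^2)$ for $S^{3/4}\le n\le \exp(S^{1/6})$.
- With no mixing assumption, the threshold is $S^{3/4}$ for reversible chains and $S$ for general chains, up to logarithmic factors. Both lower bounds already hold for chains with bounded relaxation or mixing time.

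For independent data the threshold is $S^{1/2}$. Thus reversibility, which only halves the number of parameters, changes the exponent. By duality, the same thresholds give the document length at which the entropy rate of a heterogeneous corpus becomes identifiable.

## 1 Introduction

Let $X_0,X_1,\dots,X_n$ be a path of a stationary Markov chain on $S$ states, with transition matrix $T$ and marginal law $\pi$. Its entropy rate
$$\bar H=\sum_{i,j}\pi_iT_{ij}\ln\frac1{T_{ij}}$$
is the smallest logarithmic loss per symbol that a predictor can achieve. For independent data, consistent estimation of entropy takes order $S/\ln S$ samples [2, 3, 4]. Following Kamath and Verdú [5], Han et al. [1] showed that the corresponding number for reversible chains is $S^2/\ln S$ over a wide range of relaxation times.

Consistency requires some mixing assumption, but Theorem 2 of [1] shows that small bias does not. For every stationary chain, the empirical entropy rate has bias at most
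$$\frac{2S^2}{n}\ln\Big(1+\frac n{S^2}\Big)+\frac{(S^2+2)\ln2}{n}.$$
Theorem 3 of [1] shows that this estimator needs order $S^2$ samples. This leaves open what other estimators can do, since a lower bound on the risk does not bound the bias. The bias is the relevant quantity when estimates are averaged over many independent paths, each possibly from a different chain.

For independent data the question is one of polynomial approximation. Paninski [6] used this to study the worst-case bias, and best approximation of $x\ln x$ gives bias $O(S/n^2)$. Bun, Kothari and Thaler [7] proved the closely related lower bound $\tilde\Omega(\sqrt S)$ on the approximate degree of entropy. Markov data differ because a transition can be observed again only after the chain returns to its source. To our knowledge, the best available sufficient conditions for vanishing bias are those from [1]: $n\gg S^2$ in general, and $n\gg S^2/\ln S$ under mixing assumptions.

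Our contributions are as follows.

- We prove that every estimator has bias $\Omega(\min\{1,S^{3/2}/n^2\})$ on rapidly mixing reversible chains. The proof uses a sign symmetry of path probabilities to lower their effective degree in one transition from $n$ to $n/\sqrt S$.
- We construct an estimator that attains this rate, and another that attains the exponent $3/4$ on all reversible chains.
- For general chains we prove the lower bound $\Omega(\min\{1,S^2/n^2\})$ and show that $\tilde O(S)$ samples suffice. The main step shows that every stationary chain is approximately reversible across a typical transition, on a suitable time scale.

These results concern bias only. We claim no useful variance bound, and by [1] the variance cannot vanish at these sample sizes.

Sections 2 and 3 give the notation and the results. Section 4 states the main lemmas and explains the proofs, and Section 5 treats mixtures. The appendices contain the complete proofs.

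## 2 Preliminaries

Throughout, $S\ge3$, $n\ge2$ and $\phi(x)=x\ln(1/x)$. The letters $c,C$ denote positive absolute constants, and $c_\gamma,C_\gamma$ depend only on $\gamma$. Unmarked norms are Euclidean or spectral.

We use four classes of stationary chains $(\pi,T)$ on $S$ states:

- $\mathcal M_2(S)$ contains all of them.
- $\mathcal M_{2,\rm rev}(S)$ contains the reversible ones.
- $\mathcal M_{2,\rm rev}(S,\gamma)$ contains the reversible ones with absolute spectral gap at least $\gamma\in(0,1)$.
- $\mathcal M_{2,\rm fast}(S)$ contains those having a state $0$ with $(T^2)_{x0}\ge1/4$ for every $x$. These mix in $O(1)$ steps.

The *minimax bias* over a class $\mathcal M$ is
$$B_n(\mathcal M)=\inf_{\hat H}\ \sup_{(\pi,T)\in\mathcal M}\big|\mathbb E\hat H(X_0,\dots,X_n)-\bar H\big|,$$
where $\hat H$ ranges over all real-valued functions. The zero estimator shows that $B_n\le\ln S$.

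A stationary chain is a mixture of its recurrent classes, and both $\mathbb E\hat H$ and $\bar H$ are averages over these classes. In upper bounds we therefore assume that the chain is irreducible on at most $S$ states. Put
$$v_i=\sqrt{\pi_i},\qquad w_{ij}=\pi_iT_{ij},\qquad a_{ij}=\frac{w_{ij}}{v_iv_j}.$$
An *edge* is an ordered pair with $w_{ij}>0$. The matrix $A=(a_{ij})$ has norm 1, and it is symmetric if the chain is reversible. Stationarity gives
$$\bar H=\sum_{i,j}w_{ij}\ln\frac1{a_{ij}}=\sum_{i,j}v_iv_j\,\phi(a_{ij}).\tag{1}$$
Since $\sum_{i,j}v_iv_j\le S$, Jensen's inequality shows that any set $F$ of edges with $w(F)\le p$ satisfies
$$\sum_{(i,j)\in F}w_{ij}\ln\frac1{a_{ij}}\le p\ln\Big(1+\frac Sp\Big).\tag{2}$$

**Definition 1 (Loops and bridges).** The weight of a walk is the product of the entries of $A$ along it. Fix states $i,j$. A *loop polynomial* of length $L$ is a linear combination of weights of walks from $j$ to $j$ with at most $L$ steps. A *bridge polynomial* uses walks from $i$ to $j$ instead. The coefficients must not depend on the chain.

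A closed walk has the same weight under $A$ and $T$. Hence $w_{ij}$ times the weight of a closed walk at $j$ is the probability that the path starts with $i,j$ and then follows that walk. So if each $Q_{ij}$ is a loop polynomial of length $n-1$, some estimator has expectation $\sum w_{ij}Q_{ij}$. By (1), its bias is at most
$$\sum_{i,j}w_{ij}\Big|Q_{ij}-\ln\frac1{a_{ij}}\Big|.\tag{3}$$
Products of loop polynomials are loop polynomials, and their lengths add. For reversible chains, a product of two bridge polynomials is also a loop polynomial.

## 3 Main results

We begin with the upper bounds.

**Theorem 1.** For every $\gamma\in(0,1)$,
$$B_n(\mathcal M_{2,\rm rev}(S,\gamma))\le C_\gamma\frac{S^{3/2}+S\ln^3n}{n^2}.\tag{4}$$
With no assumption on the spectral gap,
$$B_n(\mathcal M_{2,\rm rev}(S))\le C\Big(\frac{S^{3/4}}n\Big)^{4/5}\ln n.\tag{5}$$

**Theorem 2.** Let $0<\epsilon\le1$. If $n\ge CS\epsilon^{-6}\ln^{15}(S/\epsilon)$, then $B_n(\mathcal M_2(S))\le\epsilon$.

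Theorem 2 covers the same class as Theorem 2 of [1], with about the square root of the sample size. The next two results show that neither exponent can be improved, even under rapid mixing.

**Theorem 3.** For every $\gamma\in(0,1)$,
$$B_n(\mathcal M_{2,\rm rev}(S,\gamma))\ge c_\gamma\min\Big\{1,\frac{S^{3/2}}{n^2}\Big\}.$$

**Theorem 4.** We have
$$B_n(\mathcal M_{2,\rm fast}(S))\ge c\min\Big\{1,\frac{S^2}{n^2}\Big\}.$$

**Corollary 1.** Fix $\gamma\in(0,1)$ and let $S\to\infty$. An estimator with uniformly vanishing bias over $\mathcal M_{2,\rm rev}(S,\gamma)$ exists if and only if $n\gg S^{3/4}$.

The table gives the path length needed for a sufficiently small constant bias. The first row is included for comparison and is checked in Appendix C.

| Class | Necessary | Sufficient |
|---|---|---|
| Independent samples | $\Omega(S^{1/2})$ | $O(S^{1/2})$ |
| Reversible, fixed spectral gap | $\Omega(S^{3/4})$ | $O(S^{3/4})$ |
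| All reversible chains | $\Omega(S^{3/4})$ | $O(S^{3/4}\ln^{5/4}S)$ |
| General chains, rapidly mixing or not | $\Omega(S)$ | $O(S\ln^{15}S)$ |

The logarithmic gaps in the last two rows remain open.

## 4 Sketch of the proof

This section states the four main lemmas. They are proved in Appendix E.

### 4.1 Proof of Theorem 1

Walking back and forth along an edge produces even polynomials in $a=a_{ij}$. These approximate $\ln(1/a)$ only for $a\gg1/n$, whereas a dense chain has $a\approx1/S$. General polynomials reach $a\gg1/n^2$, but their even parts are useless because they are very large at $-a$.

We suppress the value at $-a$ using a second bridge from $i$ to $j$ whose sign is known. A bridge of length $1/r$ can be repeated $nr$ times. This cancels growth of size $e^{nr}$ and allows approximation for $a\gg1/(n^2r)$. Multiplying a rapidly growing approximant by an exponentially accurate cutoff is a known device: it gives the exponent $3/4$ for the approximate degree of Surjectivity in [7], a bound first proved by Sherstov [8].

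For an integer $N\ge3$, let $r_0$ be the power of two in $[\ln N/N,\,2\ln N/N)$.

**Lemma 1.** Fix $i\ne j$ and $C_1\ge1$. Let $\mathcal R=\{r_0,2r_0,4r_0,\dots\}\cap(0,\bar r]$, where $\bar r\le1$. For each $r\in\mathcal R$, let $\delta_r\in(0,1]$ and let $s_r$ be a bridge polynomial of length at most $C_1\delta_r/r$.

There is a loop polynomial $Q$ of length at most $CC_1N$ with the following properties. For every reversible chain with $a=a_{ij}>0$ and $-\delta_r\le s_r\le2$ for all $r\in\mathcal R$:

(a) $|Q|\le C\ln N$.

(b) $|Q-\ln(1/a)|\le C(Na)^{-1/2}$.

(c) If $r_*\in\mathcal R$ and $s_r\ge2\delta_r$ for all $r\le r_*$, then $|Q-\ln(1/a)|\le C\min\{x,\sqrt x\}$, where $x=1/(N^2ar_*)$.

A typical edge has commute time $O(S)$. Polynomial acceleration of reversible chains (see [9]) therefore gives suitable bridges of length about $\sqrt S$. With $r=S^{-1/2}$ and $a=1/S$, the condition $n^2ar\gg1$ becomes $n\gg S^{3/4}$.

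### 4.2 Proof of Theorem 2

Without reversibility an edge may have no reverse, and returning to its source with constant probability can take $S$ steps. The next lemma shows that return paths of length about $Sa_{ij}$ can replace the missing reverse edge.

**Lemma 2 (Approximate reversibility).** Consider an irreducible chain on at most $S$ states. For $L\ge1$ put
$$\rho=\frac L{L+1},\qquad G=\sum_{t\ge0}\rho^tT^t,\qquad \Delta_{ij}=\ln\frac{\pi_iG_{ij}}{\pi_jG_{ji}}.$$
Then for every $\theta>0$,
$$\sum_{i,j:\ a_{ij}\le\theta}w_{ij}\min\{1,|\Delta_{ij}|\}\le11\Big(\frac{\theta S\ln S}L\Big)^{1/4}.$$

This lets us recover $a_{ij}$ from two loop polynomials of length $\tilde O(Sa_{ij})$, using polynomials of degree $\tilde O(1/a_{ij})$ in them. The total length is $\tilde O(S)$ at every scale of $a_{ij}$.

### 4.3 Proof of Theorems 3 and 4

As in [1], the hard reversible chains consist of a hub and a symmetric matrix with independent entries. We embed them in a larger family that is polynomial in its parameters.

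**Definition 2 (Hub chains).** Let the states be $0,1,\dots,m$, where $m=S-1$. Put $\kappa=(1-\gamma)/10$ and $\alpha=\kappa/\sqrt m$. For a symmetric $m\times m$ matrix $Y$ and $u\in\mathbb R^m$, let $\bar u=(1,u)$ and
$$A(Y,u)=\begin{pmatrix}1-u^\top(I-Y)u&u^\top(I-Y)\\(I-Y)u&Y\end{pmatrix}.$$
Then $A\bar u=\bar u$. If all $\bar u_x\neq0$ and all $\bar u_xA_{xy}\bar u_y\ge0$, we obtain a reversible chain with
$$T_{xy}=A_{xy}\bar u_y/\bar u_x,\qquad \pi_x=\bar u_x^2/\|\bar u\|^2.$$
Call $Z$ *admissible* if it is symmetric and nonnegative, has zero diagonal, and has rows of norm at most $\alpha$. The *chain of $Z$* is the one given by $(Y,u)=(Z,\alpha\mathbf 1)$.

**Lemma 3 (Degree reduction).** The chain of an admissible $Z$ belongs to $\mathcal M_{2,\rm rev}(S,\gamma)$. Suppose that $\hat H$ has absolute bias at most 1 on this class. Fix $i\ne j$ and all entries of $Z$ except $a=Z_{ij}=Z_{ji}$. For every integer $K\ge50n/\sqrt m$, there is a polynomial $P$ of degree at most $K$ such that
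$$|(1+\kappa^2)\,\mathbb E_Z\hat H-P(a)|\le2^{1-K}(1+\ln S)$$
whenever $Z$ is admissible.

The proof multiplies all connections of state $i$ by a parameter $s$. A path that enters and leaves $i$ collects two factors of $s$, so negative values of $s$ also give valid chains. The original chain, at $s=1$, thus lies near the center of the allowed interval $[-\sqrt m,\sqrt m]$, where bounded polynomials vary slowly.

The last lemma turns a degree bound in each coordinate into a bias bound, by moment matching in the manner of [3, 4].

**Lemma 4.** There are absolute constants $c_0\in(0,1]$ and $K_0$ for which the following holds. Let $K\ge K_0$ be an integer, $q\in\{1,2\}$ and $\omega\ge K^{-7}$. Let $E$ be a union of at most $K^4$ sets $E_l$, each of size at most $c_0K^{2q}$. Put
$$\mathcal G=\Big\{z\in[0,1]^E:\ \sum_{e\in E_l}z_e^q\le4\ \text{ for all }l\Big\},$$
and let $\beta:\mathcal G\to[-2,2]$. Suppose that on every full coordinate segment $\{0\le z_e\le1\}$ contained in $\mathcal G$, some polynomial $P$ of degree at most $K$ satisfies
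$$|\beta(z)+\omega\phi(z_e)-P(z_e)|\le\omega(z_e^2+K^{-3}).\tag{6}$$
Then $\sup_{\mathcal G}|\beta|\ge c\,\omega|E|/K^2$.

## 5 Application: Identifiability in heterogeneous corpora

Han et al. [1] estimate the entropy rate of English from $k$-gram statistics. Suppose that each document follows its own chain, drawn from a finitely supported distribution $\mu$ on $\mathcal M$. The resulting stationary process has entropy rate $\bar H(\mu)=\int\bar H\,d\mu$. An unlimited corpus of documents of length $n+1$ reveals exactly the law of $(X_0,\dots,X_n)$.

Work on mixtures of Markov chains [10, 11, 12] recovers the components under assumptions on their number and on their nondegeneracy or separation. We make no such assumptions and ask only for the entropy rate. Standard duality reduces this question to the minimax bias.

**Proposition 1.** The supremum of $|\bar H(\mu)-\bar H(\mu')|$ over finite mixtures from $\mathcal M$ with the same law of $(X_0,\dots,X_n)$ equals $2B_n(\mathcal M)$.

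*Proof.* Write the supremum as $2b$. An estimator has the same mean under both mixtures, so $b\le B_n$.

For the converse, let $V$ be the finite-dimensional space of functions $(\pi,T)\mapsto\mathbb E\hat H$ on $\mathcal M$. On a finite subset $\mathcal F\subset\mathcal M$, linear programming duality gives
$$\min_{f\in V}\max_{\mathcal F}|f-\bar H|=\max\Big\{\int\bar H\,d\nu:\ \|\nu\|_1\le1,\ \nu\perp V\Big\},$$
where $\nu$ ranges over signed measures on $\mathcal F$. Since $V$ contains the constants, $\nu=t(\mu-\mu')$ with $0\le t\le1/2$ and two mixtures having the same path law. The maximum is therefore at most $b$.

Thus the sets $\{f\in V:|f-\bar H|\le b\text{ on }\mathcal F\}$ are nonempty. They are compact once $\mathcal F$ contains a fixed finite set on which restriction of $V$ is injective. By the finite intersection property they have a common element. ∎

**Corollary 2.** There are two finite mixtures from $\mathcal M_{2,\rm rev}(S,\gamma)$ whose $k$-gram distributions are identical for every $k\le S^{3/4}$ and whose entropy rates differ by at least $c_\gamma$. For mixtures from $\mathcal M_{2,\rm fast}(S)$, the same holds for every $k\le S$, with an absolute constant.

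Conversely, Theorems 1 and 2 show that documents longer by at most polylogarithmic factors determine the entropy rate to any fixed accuracy, regardless of the number of components.

## Appendix A. Proof of Theorem 1

Take $N$ to be a small constant multiple of $n$, so that the loop polynomials below have length at most $n-1$. In A.1 this constant depends on $\gamma$. If $N<3$, the bound $B_n\le\ln S$ suffices.

For self-loops we use $Q_{ii}=\ell_N(T_{ii})$, with $\ell_N$ from Lemma 5(ii). They contribute at most $2/N^2$ to (3). From now on $i\ne j$, and $\tau_i$ denotes the hitting time of $i$.

### A.1 Proof of (4)

Let $A_i$ be $A$ with row and column $i$ set to zero. Let $b_i$ be column $i$ of $A$ with its $i$th entry set to zero. Irreducibility gives $\|A_i\|<1$, and for $x\ne i$,
$$(A_i^tb_i)_x=\frac{v_x}{v_i}\mathbb P_x(\tau_i=t+1).$$
Summing over $t$ gives $b_i^\top(I-A_i)^{-1}b_i=1-T_{ii}\le1$.

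For $r\le1$ put $\eta=\gamma r^2$ and
$$\xi_i=e_i+\big((1+\eta)I-A_i\big)^{-1/2}b_i.$$
The two summands are orthogonal, so $\|\xi_i\|^2\le2$. Expand the inverse square root in its binomial series and use $\binom{2t}t4^{-t}\ge1/(2\sqrt{t+1})$. This shows that $\xi_i$ is nonnegative and that, for $x\ne i$,
$$\xi_i(x)\ge\frac{v_x}{v_i}\,\mathbb E_x\frac{e^{-\eta\tau_i}}{2\sqrt{\tau_i}}.$$

The identity $\pi_i\mathbb E_\pi\tau_i=\sum_{t\ge0}((T^t)_{ii}-\pi_i)$ [13, Chapter 2] gives $\mathbb E_\pi\tau_i\le1/(\gamma\pi_i)$. By two applications of Markov's inequality, the states $x$ with $\mathbb P_x(\tau_i\le8/(\gamma\pi_i))\ge1/2$ have $\pi$-mass at least $3/4$. If $r\le v_i$, these states satisfy $\xi_i(x)\ge c\sqrt\gamma\,v_x$. This includes $x=i$, because $\xi_i(i)=1$. The sets for $i$ and $j$ overlap in mass at least $1/2$. Hence, for an absolute constant $c_2\in(0,1]$,
$$\langle\xi_i,\xi_j\rangle\ge c_2\gamma\qquad\text{if }r\le\min\{v_i,v_j\}.$$

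Next we replace $\xi_i$ by a polynomial. Put $\varepsilon=c_2\gamma/12$. The odd function $x/\sqrt{x^2+\eta}$ is $\eta^{-1/2}$-Lipschitz. By Jackson's theorem, it is within $\varepsilon$ on $[-\sqrt2,\sqrt2]$ of an odd polynomial $x\,h(1-x^2)$ of degree at most $C_\gamma/r$. Thus
$$|h(\lambda)-(1+\eta-\lambda)^{-1/2}|\le\varepsilon(1-\lambda)^{-1/2}\qquad(-1\le\lambda<1).$$
So $\tilde\xi_i=e_i+h(A_i)b_i$ satisfies $\|\tilde\xi_i-\xi_i\|\le\varepsilon$.

The quantity $s_r=\frac12\langle\tilde\xi_i,\tilde\xi_j\rangle$ is a bridge polynomial of length at most $C_\gamma/r$, and it is within $2\varepsilon$ of $\frac12\langle\xi_i,\xi_j\rangle$. With $\delta_r=2\varepsilon$, we always have $-\delta_r\le s_r\le2$. We also have $s_r\ge2\delta_r$ when $r\le\min\{v_i,v_j\}$.

Apply Lemma 1 with $\bar r=1$. By part (c), edges with $\min\{v_i,v_j\}\ge r_0$ contribute to (3) at most
$$\frac C{N^2}\sum_{i,j}\frac{v_iv_j}{\min\{v_i,v_j\}}\le\frac C{N^2}\sum_{i,j}(v_i+v_j)\le\frac{2CS^{3/2}}{N^2}.$$
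The remaining edges have mass at most $2Sr_0^2$. By part (a) and (2), they contribute at most $CS\ln^3N/N^2$. ∎

### A.2 Proof of (5)

If $N<S^{3/4}$, the bound $B_n\le\ln S$ suffices. Otherwise put
$$\eta=(N\sqrt S)^{-4/5}\ge N^{-2},\qquad D=\lceil4\ln N/\sqrt\eta\rceil.$$
Let $A'$ be $A$ with states $i,j$ deleted. Let $b_i,b_j$ now denote columns $i,j$ of $A$ with these two entries deleted. Define
$$\sigma(t)=a_{ij}+b_i^\top\big((1+t)I-A'\big)^{-1}b_j,\qquad \sigma=\sigma(\eta).$$

Let $R_{ij}$ be the effective resistance between $i$ and $j$ in the network with conductances $w$. We use two standard facts [13, Chapter 3]. First, $1/R_{ij}$ equals $\pi_i$ times the probability of reaching $j$ from $i$ before returning to $i$. Second, Foster's theorem gives $\sum_{i\ne j}w_{ij}R_{ij}\le2S$.

Expanding the inverse over walks gives $v_iv_j\sigma(0)=1/R_{ij}\le\min\{\pi_i,\pi_j\}$. Hence $a_{ij}\le\sigma\le\sigma(0)\le1$. The vector $\zeta_i=(I-A')^{-1}b_i$ has entries $(v_x/v_i)\mathbb P_x(\tau_i<\tau_j)$, so $\|\zeta_i\|\le1/v_i$. The same holds with $i,j$ exchanged. Therefore
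$$\sigma(0)-\sigma=\eta\,\zeta_i^\top(I-A')\big((1+\eta)I-A'\big)^{-1}\zeta_j\le\frac\eta{v_iv_j}.$$
It follows that
$$\sigma\ge\frac1{2v_iv_jR_{ij}}\qquad\text{if }R_{ij}\le\frac1{2\eta}.\tag{7}$$

Let $\mathsf T_D$ be the Chebyshev polynomial, and put
$$h(\lambda)=\frac{1-\mathsf T_D(\lambda)/\mathsf T_D(1+\eta)}{1+\eta-\lambda}.$$
Since $\mathsf T_D(1+\eta)\ge e^{D\sqrt\eta}/2$, this polynomial is within $1/N$ of $(1+\eta-\lambda)^{-1}$ on $[-1,1]$. So $\tilde\sigma=a_{ij}+b_i^\top h(A')b_j$ is a bridge polynomial of length $D+1$ with $|\tilde\sigma-\sigma|\le1/N$.

Apply Lemma 1 with $C_1=2$, $\bar r=1/(3D)$, $s_r=\tilde\sigma$ and $\delta_r=rD\ge1/N$. We claim that on every edge,
$$\Big|Q_{ij}-\ln\frac1{a_{ij}}\Big|\le C\sqrt{\frac{D\ln N}{N^2a_{ij}\sigma}}.\tag{8}$$
If $\sigma\ge3r_0D$, use part (c) with the largest $r_*\in\mathcal R$ not exceeding $\sigma/(3D)$. Then $r_*\ge\sigma/(6D)$, and $\tilde\sigma\ge2\delta_r$ for $r\le r_*$. Otherwise $\sigma<6D\ln N/N$, and (8) follows from part (b).

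By (7), (8) and Cauchy–Schwarz, edges with $R_{ij}\le1/(2\eta)$ contribute at most
$$\frac{C\sqrt{D\ln N}}N\sum_{i\ne j}v_iv_j\sqrt{w_{ij}R_{ij}}\le\frac{C\sqrt{2SD\ln N}}N.$$
The other edges have mass at most $4S\eta$. By part (a) and (2), they contribute at most $CS\eta\ln N$. Both contributions are $O(S^{3/5}N^{-4/5}\ln N)$. ∎

## Appendix B. Proof of Theorem 2

Let $0<\delta\le1/20$, $\Lambda=\ln(S/\delta)$ and $k_1=\lceil\log_2(S/\delta)\rceil$. For $0\le k\le k_1$, put $L_k=2^{-k}S\Lambda/\delta^4\ge1$. Let $\rho_k$ and $\Delta^{(k)}$ be as in Lemma 2 with $L=L_k$. That lemma gives
$$\sum_{a_{ij}\le2^{-k}}w_{ij}\min\{1,|\Delta^{(k)}_{ij}|\}\le11\delta.\tag{9}$$

**Two loop quantities.** Fix an edge with $i\ne j$ and a scale $k$. For $x,y\in\{i,j\}$, let $\Gamma_{xy}$ be the total weight under $\rho_kT$ of nonempty walks from $x$ to $y$ with no interior visit to $\{i,j\}$. The restriction of $G$ to $\{i,j\}$ is $(I-\Gamma)^{-1}$, so $G_{ij}/G_{ji}=\Gamma_{ij}/\Gamma_{ji}$. Put
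$$W_k=\Gamma_{ji}T_{ij},\qquad V_k=\Gamma_{ji}\Gamma_{ij}.$$
Both lie in $[0,1]$, and $V_k\ge\rho_kW_k\ge W_k/2$.

On $[0,1]^2$ define $\Theta(p,q)=p^2/\max\{q,p/2\}$, with $\Theta(0,0)=0$. This function is at most 2 and is 4-Lipschitz in each variable. Moreover,
$$\Theta(\sqrt{W_k},\sqrt{V_k})=T_{ij}\sqrt{G_{ji}/G_{ij}}=a_{ij}e^{-\Delta^{(k)}_{ij}/2}.$$

Restrict the walks in $\Gamma$ to at most $CL_k\Lambda$ steps. This gives loop polynomials $\tilde W_k,\tilde V_k$ with values in $[0,1]$. Since $\rho_k^{L_k}\le1/2$, for large $C$ their square roots are within $\delta2^{-k}/16$ of $\sqrt{W_k}$ and $\sqrt{V_k}$.

**The polynomial $Q_{ij}$.** We define $Q_{ij}$ as the expected output of an auxiliary experiment. Independently for all $k$, draw $\hat p_k$ and $\hat q_k$ from the distributions of Lemma 5(iv), with $y=\tilde W_k$ and $y=\tilde V_k$ respectively, and with $M_k=\lceil C2^k/\delta^2\rceil$. Put $\hat a_k=\Theta(\hat p_k,\hat q_k)$. For each $k$, with probability at least $1-\delta$,
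$$\big|\hat a_k-a_{ij}e^{-\Delta^{(k)}_{ij}/2}\big|\le\delta2^{-k}.\tag{10}$$
Output $\ln(1/\hat a_k)$ for the first $k$ with $\hat a_k\ge2^{-k-2}$. Output zero if there is no such $k$.

The output is at most $C\Lambda$ in absolute value. Its expectation is a fixed polynomial, of degree less than $M_k$ in each of $\tilde W_k$ and $\tilde V_k$. Thus $Q_{ij}$ is a loop polynomial of length at most
$$C\sum_kM_kL_k\Lambda=O(S\Lambda^3/\delta^6).$$

**The error.** Suppose that $2^{-k_*-1}<a_{ij}\le2^{-k_*}$ with $k_*\le k_1$. Suppose also that (10) and $|\Delta^{(k)}_{ij}|\le1$ hold for all $k\le k_*$. Since $e^{-1/2}/2-1/20>1/4$, the experiment stops at some $k\le k_*$. There the right side of (10) is at most $4\delta\hat a_k$. The output is therefore within $|\Delta^{(k)}_{ij}|/2+8\delta$ of $\ln(1/a_{ij})$.

If (10) or the bound on $\Delta^{(k)}_{ij}$ fails for some $k\le k_*$, the error is still at most $C\Lambda$. Hence
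$$\Big|Q_{ij}-\ln\frac1{a_{ij}}\Big|\le C\Lambda\Big(\Lambda\delta+\sum_{k\le k_*}\min\{1,|\Delta^{(k)}_{ij}|\}\Big).$$
By (9), these edges contribute $O(\Lambda^2\delta)$ to (3).

Edges with $a_{ij}\le2^{-k_1-1}$ have mass at most $S2^{-k_1}\le\delta$. By (2), they contribute $O(\Lambda\delta)$. Self-loops are treated as in Appendix A, with $N=\lceil1/\delta\rceil$. Choosing $\delta=c\epsilon/\ln^2(S/\epsilon)$ completes the proof. ∎

## Appendix C. Proof of Theorems 3 and 4

In both proofs we may assume that $\hat H$ has absolute bias at most 1 on the class.

### C.1 Proof of Theorem 3

Use the notation of Definition 2. Let $E$ be the set of unordered pairs of distinct elements of $\{1,\dots,m\}$, let $E_l$ be the pairs containing $l$, and take $q=2$. For $z\in\mathcal G$, the matrix with off-diagonal entries $Z_{kl}=\alpha z_{kl}/2$ and zero diagonal is admissible. Put
$$\beta(z)=(1+\kappa^2)(\mathbb E_Z\hat H-\bar H),\qquad\omega=\alpha^3,\qquad K=\big\lceil C_\gamma\max\{m^{1/4},n/\sqrt m\}\big\rceil.$$
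For large $C_\gamma$, the size conditions of Lemmas 3 and 4 hold. We also have $\omega\ge\kappa^3K^{-6}\ge K^{-7}$ and $2^{1-K}(1+\ln S)\le\omega K^{-3}$.

Let $r_k\le\kappa$ be the row sums of $Z$. By (1),
$$(1+\kappa^2)\bar H=\alpha^2\sum_{k,l}\phi(Z_{kl})+2\alpha\sum_k\phi\big(\alpha(1-r_k)\big)+\phi\Big(1-\alpha^2\sum_k(1-r_k)\Big).$$
Vary one entry $a=\alpha z_e/2$. The first term is $\omega\phi(z_e)$ plus an affine function of $z_e$. The sum of the other two terms has second derivative in $a$ of absolute value at most $5\alpha^2$. It is therefore affine up to an error of $5\alpha^4z_e^2/8\le\omega z_e^2$.

Together with Lemma 3, this verifies (6). Lemma 4 gives
$$\sup|\beta|\ge c\,\alpha^3\binom m2K^{-2}\ge\frac{c\kappa^3\sqrt m}{4K^2}\ge c_\gamma\min\Big\{1,\frac{S^{3/2}}{n^2}\Big\}.\qquad∎$$

### C.2 Proof of Theorem 4

Take a hub $0$ and disjoint sets $I_1,I_2$ of $m=\lfloor(S-1)/2\rfloor$ other states each. Let $E=E_1=I_1\times I_2$ and $q=1$. For $z\in\mathcal G$ put
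$$p_{ij}=z_{ij}/8,\qquad p_i=\sum_jp_{ij},\qquad p=\sum_ip_i\le1/2.$$
From the hub, move to $i\in I_1$ with probability $p_i$, and otherwise stay. From $i\in I_1$ with $p_i>0$, move to $j\in I_2$ with probability $p_{ij}/p_i$. From every other state, move to the hub.

This chain lies in $\mathcal M_{2,\rm fast}(S)$. It has $\pi_0=1/(1+2p)$ and
$$(1+2p)\bar H=\sum_{i,j}\phi(p_{ij})+\phi(1-p).$$
Every visit to $i\in I_1$ contributes a factor $p_i$ to the path probability, through either the initial law or the preceding step. This factor cancels the denominator of the next step. So $(1+2p)\mathbb E\hat H$ is a polynomial in $z$ of degree at most $n+1$.

As a function of $z_e$, the term $\phi(1-p)$ is affine up to an error of $z_e^2/64$. Hence (6) holds with
$$\beta=(1+2p)(\mathbb E\hat H-\bar H),\qquad\omega=1/8,\qquad K=\lceil C\max\{m,n\}\rceil.$$
Lemma 4 gives $\sup|\beta|\ge cm^2/K^2$. ∎

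For independent samples, assign probabilities $z_e/8$ to $S-1$ symbols and the remainder to the last symbol. The same argument with $K\asymp\max\{\sqrt S,n\}$ gives bias at least $c\min\{1,S/n^2\}$. An unbiased estimator of $\sum_i\pi_i\ell_n(\pi_i)$ has bias at most $2S/n^2$ for the entropy. This gives the first row of the table.

## Appendix D. Auxiliary lemmas

We use three classical facts [14].

- **Bernstein's inequality.** If $P$ has degree at most $d$ and $|P|\le1$ on $[-1,1]$, then $|P(\cos\theta)|\le e^{d|\operatorname{Im}\theta|}$ for all complex $\theta$.
- **Markov's polynomial inequality.** If $P$ has degree at most $d$ and $|P|\le1$ on $[0,1]$, then $|P'|\le2d^2$ there.
- **Jackson's theorem.** An $L$-Lipschitz function on an interval of length at most 4 is uniformly within $CL/d$ of a polynomial of degree at most $d$.

**Lemma 5.**

(i) If $P$ has degree at most $d$ and $|P|\le1$ on $[-1,1]$, then $|P(\zeta)|\le e^{d|\zeta|}$ for $\zeta\in\mathbb C$. For $k\ge1$, its $k$th coefficient has modulus at most $(ed/k)^k$.

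(ii) For $N\ge2$ there is a polynomial $\ell_N$ of degree less than $N$ such that, for $y\in(0,1]$,
$$0\le\ell_N(y)\le C\ln N,\qquad|y\ell_N'(y)|\le1,\qquad0\le\ln\frac1y-\ell_N(y)\le2\ln\Big(1+\frac1{N^2y}\Big).$$

(iii) For $0<\delta\le1\le\lambda$, there is a polynomial $\chi:[-2,2]\to[0,1]$ of degree at most $C\lambda/\delta$ with $\chi\le e^{-\lambda}$ on $[-2,\delta]$ and $\chi\ge1-e^{-\lambda}$ on $[2\delta,2]$.

(iv) For $M\ge1$ there are points $z_0,\dots,z_{M-1}\in[0,1]$ and polynomials $P_l$ of degree less than $M$ with the following property. For all $y\in[0,1]$ and $s>0$, the vector $(P_l(y))_l$ is a probability distribution on these points, and
$$\sum_{l:\ |z_l-\sqrt y|>s}P_l(y)\le\frac C{Ms}.$$

*Proof.* (i) Use Bernstein's inequality and $|\cos\theta|\ge|\operatorname{Im}\theta|$. Then apply Cauchy's estimate on the circle of radius $k/d$.

(ii) Define the Fejér polynomial $F_N$, of degree $N-1$, by
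$$F_N(\sin^2\theta)=\frac{\sin^2N\theta}{N^2\sin^2\theta}.$$
It satisfies $F_N(0)=1$ and $0\le F_N(y)\le\min\{1,2/(1+N^2y)\}$. Markov's polynomial inequality gives $1-F_N(y)\le2N^2y$. All three claims follow for $\ell_N(y)=\int_y^1(1-F_N(t))\,dt/t$.

(iii) Consider the function that equals $1/8$ below $\delta$, equals $7/8$ above $2\delta$, and is linear in between. Approximate it within $1/8$ by Jackson's theorem. Compose the result with $y\mapsto\mathbb P(\mathrm{Bin}(k,y)>k/2)$, where $k=\lceil8\lambda\rceil$, and apply Hoeffding's inequality.

(iv) We use the output law of amplitude estimation [15]. Put $\theta_l=l\pi/M$, $z_l=\sin\theta_l$ and
$$P_l(\sin^2\theta)=\tfrac12F_M\big(\sin^2(\theta-\theta_l)\big)+\tfrac12F_M\big(\sin^2(\theta+\theta_l)\big).$$
The right side is an even trigonometric polynomial in $2\theta$, so $P_l$ is a polynomial of degree less than $M$. The Fourier expansion of the Fejér kernel gives $\sum_lP_l=1$.

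We have $\big|z_l-|\sin\theta|\big|\le|\sin(\theta\pm\theta_l)|$. Summing $1/(M^2\sin^2(\theta\pm\theta_l))$ over the terms with $|\sin(\theta\pm\theta_l)|>s$ gives $O((Ms)^{-2}+(Ms)^{-1})$. This proves the claim for $Ms\ge1$, and otherwise the claim is trivial. ∎

The next lemma gives moment-matching priors with light tails. Square nodes appear in Špalek's dual polynomial for OR [16], and dual witnesses with decaying tails are central in [7].

**Lemma 6.** For every integer $K\ge1$ there are finitely supported random variables $U,U'\in[0,K^2]$ whose first $K$ moments agree, such that
$$\mathbb EU^{20}+\mathbb EU'^{20}\le C,\qquad\mathbb E\phi(U)-\mathbb E\phi(U')\ge c.$$

*Proof.* Let $\mathcal X=\{0,1,4,\dots,K^2\}\cup\{l/100:1\le l\le21\}$. Define a signed measure on $\mathcal X$ by
$$\nu(x)=\frac{(K!)^2}{\prod_{y\in\mathcal X\setminus\{x\}}(y-x)}.$$
It is a multiple of a divided difference, so it annihilates polynomials of degree at most $K$.

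For $1\le j\le K$,
$$\prod_{0\le i\le K,\ i\ne j}|i^2-j^2|=\frac{(K-j)!\,(K+j)!}2\ge\frac{(K!)^2}2.$$
The 21 extra nodes then give $|\nu(j^2)|\le Cj^{-42}$. For $x=l/100$ we have $\prod_{i=1}^K(1-x/i^2)\ge1/2$, so $|\nu(x)|\le C$. Also $1\le\nu(0)\le C$. Hence $1\le\|\nu\|_1\le C$ and $\int x^{20}d|\nu|\le C$.

Partial fractions give $\int(x+s)^{-1}d\nu=(K!)^2/\prod_{y\in\mathcal X}(y+s)$. Since $\phi(x)=\int_0^\infty\big(\frac x{x+s}-\frac x{1+s}\big)ds$, we obtain
$$-\int\phi\,d\nu=\int_0^\infty\frac{ds}{\prod_{i=1}^K(1+s/i^2)\prod_{l=1}^{21}(s+l/100)}\ge e^{-2}2^{-21}.$$
The last step restricts the integral to $[0,1]$. Let $U$ and $U'$ follow the normalized negative and positive parts of $\nu$, respectively. ∎

## Appendix E. Proofs of main lemmas

### E.1 Proof of Lemma 1

For $0\le r\le1$ put
$$g_r(a)=\ell_N\Big(\frac{a(a+r)}2\Big)-\frac12\,\ell_N\Big(\frac{(a+r)^2}4\Big).$$
Replacing $\ell_N(y)$ by $\ln(1/y)$ here would give exactly $\ln(1/a)$. So Lemma 5(ii) yields
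$$\Big|g_r(a)-\ln\frac1a\Big|\le3\ln\Big(1+\frac4{N^2a(a+r)}\Big)\qquad(0<a\le1).\tag{11}$$
For $a\in[-1,1]$, both arguments of $\ell_N$ lie in $[-r^2/8,1]$. Applying Lemma 5(i) to $\ell_N(\zeta^2)$ gives $|g_r|\le Ce^{Nr}\ln N$ on $[-1,1]$.

Put $d_{r_0}=g_{r_0}-g_0$, and $d_r=g_r-g_{r/2}$ for $r>r_0$. Let $\chi_r$ be given by Lemma 5(iii) with $\delta=\delta_r$ and $\lambda=6Nr$. Define
$$Q=g_0(a)+\sum_{r\in\mathcal R}\big[\chi_r(s_r)d_r(a)+\chi_r(-s_r)d_r(-a)\big].$$
The polynomial $g_0$ is even, and each bracket is unchanged by $(a,s_r)\mapsto(-a,-s_r)$. Every monomial therefore has an even number of bridge factors. So $Q$ is a loop polynomial, and its length is at most $2N+\max_r(CNr/\delta_r)(C_1\delta_r/r)=O(C_1N)$.

Since $-s_r\le\delta_r$, each term $\chi_r(-s_r)d_r(-a)$ has modulus at most $Ce^{-5Nr}\ln N\le CN^{-5}\ln N$. There are $O(\ln N)$ such terms. Thus
$$Q=g_0(a)+\sum_r\chi_r(s_r)d_r(a)+O(N^{-3}).$$

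For (a), the bound $|y\ell_N'(y)|\le1$ gives $|d_r(a)|\le2\ln2$ for $r>r_0$. The terms $g_0(a)$ and $d_{r_0}(a)$ are $O(\ln N)$.

For (b), inequality (11) bounds the error of $g_0$ by $C(Na)^{-1/2}$ and the error of $g_r$ by $C(N^2ar)^{-1/2}$. Sum the geometric series over $r\ge r_0\ge1/N$.

For (c), replacing $\chi_r(s_r)$ by 1 for all $r\le r_*$ costs another $O(N^{-3})$. The sum then telescopes:
$$Q=g_{r_*}(a)+\sum_{r>r_*}\chi_r(s_r)d_r(a)+O(N^{-3}).$$
Apply (11) with $\ln(1+t)\le\min\{t,\sqrt t\}$ and sum the geometric series. The last term is absorbed because $x\ge N^{-2}$. ∎

### E.2 Proof of Lemma 2

**An energy bound.** Fix $z$ and put $f(x)=G_{xz}>0$. Then $Tf\le(1+1/L)f$. Stationarity gives $\sum w_{xy}\ln(f(y)/f(x))=0$. Since $e^u-1-u\ge\frac13\min\{1,u^2\}$,
$$\sum_{x,y}w_{xy}\min\Big\{1,\ln^2\frac{f(y)}{f(x)}\Big\}\le3\sum_x\pi_x\Big(\frac{Tf(x)}{f(x)}-1\Big)\le\frac3L.$$
Applied to the time-reversed chain, this gives the same bound for $f^*(x)=\pi_zG_{zx}/\pi_x$. Note that $\Delta_{xz}=\ln f(x)-\ln f^*(x)$.

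Let $\Phi$ be $\Delta$ with its entries clipped to $[-1,1]$. Then $\Phi$ is antisymmetric, and for every $z$,
$$\sum_{x,y}w_{xy}(\Phi_{xz}-\Phi_{yz})^2\le\frac{24}L.\tag{12}$$

**Smoothing.** Put $w'_{xy}=w_{xy}\mathbf 1\{a_{xy}\le\theta\}$ and
$$\mathcal Lg(x)=\frac1{\pi_x}\sum_y(w'_{xy}+w'_{yx})\big(g(x)-g(y)\big).$$
This operator is self-adjoint on $L^2(\pi)$, with $\langle g,\mathcal Lg\rangle_\pi=\sum w'_{xy}(g(x)-g(y))^2$.

For $t>0$, the resolvent $J=(I+t\mathcal L)^{-1}$ is a stochastic matrix and a contraction on $L^2(\pi)$. The spectral theorem gives $\|g-Jg\|_\pi^2\le t\langle g,\mathcal Lg\rangle_\pi$. Put $\Psi=J\Phi J^\top$. Applying (12) in each variable gives
$$\|\Phi-\Psi\|_{L^2(\pi\otimes\pi)}\le2\sqrt{24t/L}.$$
Also $\sum(w'_{xy})^2/(\pi_x\pi_y)\le\theta\sum a_{xy}\le\theta S$, because $\|A\|=1$. By Cauchy–Schwarz,
$$\sum w'_{xy}|\Phi_{xy}-\Psi_{xy}|\le2\sqrt{24\theta St/L}.\tag{13}$$

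**The smoothed matrix.** The matrix $\Psi$ is antisymmetric. Writing $J_x$ for row $x$ of $J$, we get
$$|\Psi_{xy}|=|\Psi_{xy}-\Psi_{yy}|\le\|J_x-J_y\|_1.$$
We bound this by a resolvent version of the entropy argument in [17]. The entry $J_{xz}$ is positive exactly when $x$ and $z$ lie in the same component of the graph of $w'+w'^\top$, and the sums below are taken within components. By Pinsker's inequality and $t\mathcal LJ=I-J$,
$$\sum_{x,y} w'_{xy}\|J_x-J_y\|_1^2\le\sum_{x,y,z}w'_{xy}(J_{xz}-J_{yz})\ln\frac{J_{xz}}{J_{yz}}=\frac1t\sum_x\pi_x\Big(\ln J_{xx}+\sum_z\phi(J_{xz})\Big)\le\frac{\ln S}t.$$
Hence $\sum w'_{xy}|\Psi_{xy}|\le\sqrt{(\ln S)/t}$. Add (13) and choose $t=\sqrt{L\ln S/(\theta S)}$. ∎

### E.3 Proof of Lemma 3

Let $Z$ be admissible and let $y$ be its $i$th row. For $|s|\le\sqrt m$, obtain $Y$ from $Z$ by multiplying row and column $i$ by $s$. Put
$$u_i=\alpha s,\qquad u_k=\alpha\big(1+(s^2-s)y_k\big)\quad(k\ne i).$$
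At $s=1$ this is the pair $(Z,\alpha\mathbf 1)$. We first show that every $s\ne0$ gives a chain in $\mathcal M_{2,\rm rev}(S,\gamma)$.

**Validity.** Row sums of $Z$ are at most $\kappa$. We also have $|s|\,\|y\|\le\kappa$, $|s^2-s|\le2m$ and $|(Zy)_k|\le\kappa^2/m$. For $k\ne i$, it follows that $u_k>0$ and
$$\frac{((I-Y)u)_k}\alpha=1-sy_k-\sum_{l\ne i}Z_{kl}-(s^2-s)(Zy)_k\ge1-2\kappa-2\kappa^2>0.$$
For state $i$,
$$\frac{((I-Y)u)_i}{u_i}=1-\sum_ky_k-(s^2-s)\|y\|^2>0.$$
Moreover, $u_iY_{ik}u_k=\alpha s^2y_ku_k\ge0$.

The part of $Y$ outside row and column $i$ has Frobenius norm at most $\kappa$, and the remaining part has norm $|s|\,\|y\|$. So $\|Y\|\le2\kappa$. Also $\|u\|\le\alpha(2\sqrt m+2m\alpha)\le3\kappa$. Writing $A=A(Y,u)$, we get $A_{00}\ge1-18\kappa^2>0$. Thus the sign conditions of Definition 2 hold.

The same bounds give $\|A-e_0e_0^\top\|\le8\kappa$. By Weyl's inequality, every eigenvalue of $A$ except the largest has modulus at most $8\kappa<1-\gamma$. The matrix $T$ is similar to $A$, so the chain has the required gap.

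**Degree reduction.** For this chain, $\|\bar u\|^2\,\mathbb E\hat H$ equals
$$f(s,a)=\sum_{x_0,\dots,x_n}\hat H(x_0,\dots,x_n)\,\bar u_{x_0}A_{x_0x_1}\cdots A_{x_{n-1}x_n}\bar u_{x_n}.$$
The entries of $A$ have degree at most 5 in $s$, so $f$ has degree at most $5n+4\le9n$ in $s$. The entries of $Y$ and $u$ are polynomials in $s$ and $sa$. Consequently,
$$f(s,a)=\sum_kf_k(a)s^k,\qquad\deg f_k\le k.$$

For admissible $a$, the bias assumption gives $|f(s,a)|\le2(1+\ln S)$ for $0<|s|\le\sqrt m$. By continuity this also holds at $s=0$. For $k>K$, Lemma 5(i) yields
$$|f_k(a)|\le2(1+\ln S)\Big(\frac{9en}{k\sqrt m}\Big)^k\le2^{1-k}(1+\ln S).$$
At $s=1$ we have $\|\bar u\|^2=1+\kappa^2$. The polynomial $P=\sum_{k\le K}f_k$ therefore has the required accuracy. ∎

### E.4 Proof of Lemma 4

Extend $\beta$ by zero outside $\mathcal G$, and take $U,U'$ from Lemma 6. Start with independent coordinates $z_e$ distributed as $U/K^2$. Change their laws to that of $U'/K^2$ one at a time. We show that each change raises $\mathbb E\beta$ by at least $c\omega/K^2$.

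At any stage, the probability that some coordinate exceeds $1/K$ is at most $C|E|K^{-20}\le CK^{-12}$. The variables $Y_e=(Kz_e)^q\mathbf 1\{z_e\le1/K\}$ lie in $[0,1]$ and satisfy $\mathbb Ee^{Y_e}\le1+CK^{-q}$. For small $c_0$,
$$\mathbb P\Big(\sum_{e\in E_l}Y_e>3K^q\Big)\le\exp\big(-3K^q+C|E_l|K^{-q}\big)\le e^{-K}.$$
Hence, with probability at least $1-CK^{-12}$, every sum $\sum_{e\in E_l}z_e^q$ is at most 3.

Now consider the change at coordinate $e$, and condition on the other coordinates. With probability at least $1-CK^{-12}$, the whole segment $0\le z_e\le1$ lies in $\mathcal G$, so (6) applies. The polynomial $P$ has the same mean under both laws. Since $\mathbb EU=\mathbb EU'$, the mean of $\phi(z_e)$ falls by at least $cK^{-2}$. The mean of the remainder in (6) is at most $C\omega K^{-3}$.

On the exceptional event, $\beta$ changes by at most 4. So for large $K_0$ the increase in $\mathbb E\beta$ is at least
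$$\tfrac12\,\omega\,(cK^{-2}-CK^{-3})-CK^{-12}\ge\frac{c\,\omega}{4K^2},$$
where we used $\omega\ge K^{-7}$. The sum of the $|E|$ increases is at most $2\sup|\beta|$, which proves the lemma. ∎
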